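# Langevin equation and lifetime of metastable states in sparse regular neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic cellular automaton of Goltsev, de Abreu, Dorogovtsev and Mendes on a frozen random regular directed network. The degree, thresholds and fraction of inhibitory neurons are arbitrary, and neurons both start and stop firing spontaneously. We prove that small macroscopic fluctuations near any steady state have the exponential rates of a Langevin equation with an explicit coloured noise. This remains true after exponentially long times. At a nondegenerate hybrid (saddle-node) transition we obtain the lifetime of the metastable state, $\ln\tau\sim nE\,(F_c-F)^{3/2}$, with the exact constant $E$. Here the size $n$ tends to infinity before $F\to F_c$. We assume neither detailed balance, monotonicity nor weak coupling.

## I. INTRODUCTION

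A neural network can hold a state of low or high activity until noise switches it. Goltsev, de Abreu, Dorogovtsev and Mendes [1] introduced a sparse network of noisy excitatory and inhibitory neurons whose rate equations show this bistability. The metastable branch ends at a hybrid transition, where a square-root singularity accompanies a jump. Rate equations do not say how long a finite network stays on such a branch, so they do not determine the hysteresis that is observed.

The usual remedy is to add a random force to the rate equations, as in Ref. [2]. Near a saddle-node, a Langevin equation gives an activation energy proportional to $(F_c-F)^{3/2}$ [3,4]. Escape rates have been calculated for well-mixed populations [5] and for networks in mean-field approximations [6]. On a frozen sparse network, however, the activity is not a Markov process, and both the Langevin equation and the strength of its noise need justification.

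Sparse networks are understood at bounded times, when the inputs of a neuron have disjoint histories [7–10]. An escape takes an exponentially long time, during which the network visits states correlated with its own wiring. Chatterjee and Durrett [11] proved exponentially long survival for a monotone process on a random directed graph, without finding the exponent. For the reversible Ising model on random regular graphs, Ref. [12] finds the exponent of the annealed model and bounds that of the frozen one. The long-time and fluctuation theorems of Ref. [13] need a diverging degree.

In this paper we derive the Langevin equation, at the level of exponential rates, for noisy automata on random regular directed networks of any fixed degree. We then find the exact leading term of the activation energy at the hybrid transition. We know of no earlier result of this kind for irreversible dynamics on a frozen random network of bounded degree.

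The proof has two main steps. First, the total dependence among the inputs of all neurons during a rare event is bounded by the cost of that event. This combines the entropy counting of Ref. [14] with pinning [15], and is related to the Bethe states of Ref. [16]. Second, the equations for individual neurons are stable under perturbations that are small in mean square, even when some neurons are perturbed strongly.

## II. MODEL

There are $K\ge2$ groups of $n$ neurons. A neuron $v$ has one input $v_b$ in each group $b$. For each pair of groups $(a,b)$, the map $v\mapsto v_b$ is an independent uniform random bijection. The wiring is drawn once and then frozen.

The state at time $t$ is $X_t\in\{0,1\}^{Kn}$. At each step, independently, a neuron of group $a$ keeps its state with probability $1-\nu_a$. Otherwise its new state is 1 with probability $p_a(x_{v_1},\dots,x_{v_K})$. The parameters depend smoothly on a control parameter $F$, and we assume only
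$$0<\nu_a\le1,\qquad \kappa\le p_a\le1-\kappa$$
for some $0<\kappa<1/2$. Put $\lambda=1-2\kappa$.

The automaton simulated in Ref. [1] has $\nu_a=(f_a+\mu_{1a}+\mu_{2a})\Delta t$ and
$$p_a=(1-Q_a)\big[F_a+(1-F_a)\mathbf 1\{k-l\ge\Omega\}\big],$$
where $k$ and $l$ count active excitatory and inhibitory inputs. It satisfies our assumption when $f_a,\mu_{2a}>0$. Since $p_a$ may ignore some inputs, groups may have different effective degrees.

Write $\langle g\rangle=n^{-1}\sum_vg_v$ and $\|m\|^2=\langle m^2\rangle$. Let $\bar m\in\mathbb R^K$ be the vector of group means and $m^\perp=m-\bar m$. Constants $C$ and $z\in(0,1)$ depend only on the model and the steady state considered, unless they carry an index such as $L$. All parameters are fixed while $n\to\infty$.

With high probability the network has the following properties.

* **(N1)** For a fixed radius, all but $o(n)$ neighbourhoods are trees.
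* **(N2)** For each $\varepsilon>0$ there is $s>0$ such that every set $W$ of at most $sn$ neurons spans at most $(1+\varepsilon)|W|$ links.
* **(N3)** Take a fixed linear combination of distinct words of length $k$ in the $K^2$ permutation matrices. Its norm on vectors of zero sum is at most $k+1$ times the Euclidean norm of its coefficients, plus $o(1)$.

The first two are standard first-moment estimates. The third is the strong convergence theorem of Bordenave and Collins [17] combined with Haagerup's inequality [18]. Our lemmas hold with high probability over the network, simultaneously for all states and events.

## III. BASIC RATE EQUATIONS AND THEIR NOISE

Extend $p_a$ multilinearly to $[0,1]^K$. The single-neuron equations and the rate equations of Ref. [1] become the maps
$$\Phi(m)_v=(1-\nu_a)m_v+\nu_ap_a(m_{v_1},\dots,m_{v_K}),\qquad \varphi(\rho)_a=(1-\nu_a)\rho_a+\nu_ap_a(\rho).$$
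The activity is $\rho_t=\bar X_t$. We define its noise $\zeta_t$ by
$$\rho_{t+1}=\varphi(\rho_t)+\zeta_t. \tag{1}$$

Let $\rho^*=\varphi(\rho^*)$ be any steady state at some value $F=F_c$. At this point put
$$\sigma_a^2=\rho_a^*(1-\rho_a^*),\qquad A_{ab}=\partial_bp_a,\qquad w_a(j)=\nu_a(1-\nu_a)^{j-1},$$
$$G_a(\gamma)=\sum_{\emptyset\ne S\subset\{1,\dots,K\}}(\partial_Sp_a)^2\prod_{b\in S}\gamma_b .$$
For independent inputs, $G_a(\sigma^2)=\operatorname{Var}p_a=\sigma_a^2-\mathbb E\,p_a(1-p_a)$. Hence
$$\sum_bA_{ab}^2\sigma_b^2\le G_a(\sigma^2)\le\lambda\sigma_a^2. \tag{2}$$

The autocovariance of a neuron is the even function $\gamma_a$, with $0\le\gamma_a\le\sigma_a^2$, that solves
$$\gamma_a(t)=(1-\nu_a)^t\sigma_a^2+\sum_{j=1}^t\sum_{j'\ge1}w_a(j)w_a(j')\,G_a\big(\gamma(t-j+j')\big),\qquad t\ge0. \tag{3}$$
Equations of this kind appear in Ref. [8]. Lemma 5 shows that the solution is unique and decays exponentially. Define
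$$\Gamma_a(t)=[1+(1-\nu_a)^2]\gamma_a(t)-(1-\nu_a)[\gamma_a(t+1)+\gamma_a(t-1)]-\nu_a^2\sum_bA_{ab}^2\gamma_b(t). \tag{4}$$
On a window of consecutive times, let $\Gamma$ be the matrix $\delta_{ab}\Gamma_a(t-s)$. The action is $I(\zeta)=\frac12\zeta\cdot\Gamma^{-1}\zeta$. We show below that $\Gamma$ and $\Gamma^{-1}$ are bounded uniformly in the window. The symbol $|\cdot|$ denotes the Euclidean norm.

**Theorem 1 (Langevin equation).** *There is a set $\mathcal S$ of states, depending on the network and on $F$, with the following property. For all $\varepsilon>0$ and $M\ge1$ there are $r,H_0>0$ as follows. Fix*
$$|F-F_c|\le r,\qquad 0<H\le H_0,\qquad T\le H^{-M},\qquad \ell=2\lceil\ln^2H\rceil .$$
*Let $\zeta=(\zeta_t)_{\ell\le t<\ell+T}$, and let $\mathcal G$ be the event that $|\rho_t-\rho^*|\le r$ for all $t<\ell+T$. With high probability over the network, for every initial state $x\in\mathcal S$:*

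*(a) $P_x(\mathcal G,\ X_t\notin\mathcal S\text{ for some }\ell\le t<\ell+T)\le e^{-nH}$;*

*(b) $P_x(\mathcal G,\ I(\zeta)\ge H)\le e^{-(1-\varepsilon)nH}$;*

*(c) $P_x(\mathcal G^c\text{ or }|\zeta-u|\le\varepsilon\sqrt H)\ge e^{-(1+\varepsilon)nH}$ whenever $I(u)\le H$.*

*Independent initial states, with group probabilities within $r$ of $\rho^*$, lie in $\mathcal S$ with high probability.*

Parts (b) and (c) are the large deviation bounds of Gaussian noise with covariance $\Gamma/n$. Part (a) lets us apply them repeatedly for an exponentially long time. Stability of $\rho^*$ is not required.

Now suppose that $F_c$ is a nondegenerate hybrid transition. This means that $D\varphi(\rho^*)$ has a simple eigenvalue 1, that its other eigenvalues lie inside the unit circle, and that
$$\alpha=\mathbf l\cdot\partial_F\varphi>0,\qquad \beta=\tfrac12\,\mathbf l\cdot D^2\varphi(\mathbf r,\mathbf r)>0 .$$
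Here $\mathbf l$ and $\mathbf r$ are the left and right eigenvectors, with $\mathbf l\cdot\mathbf r=1$. The signs are a convention. For $F=F_c-\delta^2$ there is a stable steady state $\rho^-$ close to $\rho^*$.

**Theorem 2 (lifetime).** *At a nondegenerate hybrid transition, start the neurons independently with probabilities $\rho^-$. Let $\tau$ be the first time that $|\rho_t-\rho^*|>r_0$, for a sufficiently small fixed $r_0>0$. For every $\varepsilon>0$ and all sufficiently small $\delta>0$,*
$$\lim_{n\to\infty}P\left(\Big|\frac{\ln\tau}{n\delta^3}-E\Big|\le\varepsilon\right)=1,$$
*where the probability is over the network and the dynamics, and*
$$E=\frac{8\alpha^{3/2}}{3\beta^{1/2}\Sigma},\qquad \Sigma=\sum_a(\mathbf l_a\nu_a)^2\sum_{t\in\mathbb Z}\Big[\gamma_a(t)-\sum_bA_{ab}^2\gamma_b(t)\Big]. \tag{5}$$

## IV. INDEPENDENCE OF INPUTS

Fix an initial state and a time horizon. Let $\omega_v$ be the sequence of random maps $\{0,1\}^{K+1}\to\{0,1\}$ used to update $v$. The $\omega_v$ are independent and take finitely many values. Denote their joint law by $P=\bigotimes_vP_v$.

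Let $B_v$ list the variables $\omega_u$ along all backward walks from $v$ up to a fixed length. We take this length larger than all times considered. Put $Z_v=(\omega_v,B_{v_1},\dots,B_{v_K})$. For another law $\tilde P$ define
$$\hat P_v=P_v\otimes\bigotimes_b\tilde P_{B_{v_b}},\qquad k_v=D(\tilde P_{Z_v}\,\|\,\hat P_v),$$
where $D$ is relative entropy. Under $\hat P_v$ the input branches are independent and the noise of $v$ has its original law.

**Lemma 1.** *If $P(\mathcal E)\ge e^{-nh}$, there is a law $\tilde P$ supported on $\mathcal E$ such that $\langle k\rangle\le h+o(1)$. Moreover, every average $\langle g_v(Z_v)\rangle$ with $|g_v|\le1$ has variance $o(1)$ under $\tilde P$.*

*Proof.* The pinning lemma [15] applies to any random variables in a fixed finite alphabet. Conditioning on a suitable set of at most $j$ of them makes the mean conditional mutual information of a random pair $O(1/j)$. Apply it to the $Z_v$ under $P(\cdot|\mathcal E)$, with $j=\lfloor\sqrt n\rfloor$. By Markov's inequality, some outcome has probability $e^{-O(\sqrt n)}$ and mean pair information $o(1)$. Let $\tilde P$ be the law given this outcome. The variance bound follows from Pinsker's inequality, and $D(\tilde P\|P)\le nh+o(n)$.

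Next consider labellings $y$ of the neurons by a finite alphabet $\mathcal Y$. Let $\mu_a$ be the empirical law of $(y_v,y_{v_1},\dots,y_{v_K})$ on group $a$, and $\pi_b$ the empirical law of $y$ on group $b$. Write $\mathsf H$ for entropy. Such tuples can be assigned to the neurons in at most $\exp[n\sum_a\mathsf H(\mu_a)]$ ways. A bijection into group $b$ respects a consistent assignment with probability
$$\frac1{n!}\prod_{y\in\mathcal Y}(n\pi_b(y))!\le(n+1)^{|\mathcal Y|}e^{-n\mathsf H(\pi_b)} .$$
There are polynomially many empirical laws. With high probability, for all of them at once, the number of labellings is therefore at most
$$\exp\Big[n\sum_a\mathsf H(\mu_a)-nK\sum_b\mathsf H(\pi_b)+o(n)\Big]. \tag{6}$$

Take $J$ independent samples from $\tilde P$, and label $v$ by its $J$ values of $B_v$. Pairs are nearly independent, so the empirical laws concentrate around their means $\mu_a^J$ and $\pi_b^J$. Thus $J\mathsf H(\tilde P)$ is at most the exponent in Eq. (6) evaluated at these means. Furthermore,
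$$n\mathsf H(\pi_b^J)\ge J\sum_{v\in b}\mathsf H(B_v),\qquad n\mathsf H(\mu_a^J)\le J\sum_{v\in a}\mathsf H(Z_v)+O(n\ln J).$$
The first bound is concavity. The second holds because all information that $J$ samples carry about a uniformly chosen $v$ is contained in their histogram. Divide by $J$, let $n\to\infty$, and then let $J\to\infty$. We obtain
$$\mathsf H(\tilde P)\le\sum_v\Big[\mathsf H(Z_v)-\sum_b\mathsf H(B_{v_b})\Big]+o(n).$$
Since $k_v=\sum_b\mathsf H(B_{v_b})-\mathsf H(Z_v)-\tilde{\mathbb E}\ln P_v(\omega_v)$, this says that $\sum_vk_v\le D(\tilde P\|P)+o(n)$. ∎

Define the forecast made at time $t$ by $U^t(i)=X_i$ for $i\le t$ and $U^t(i)=\Phi^{i-t}(X_t)$ for $i\ge t$. Put
$$m^t(i)=\tilde{\mathbb E}\,U^t(i),\qquad \gamma_v(i,i')=\widetilde{\operatorname{Cov}}\big(U_v^t(i),U_v^s(i')\big).$$
Replacing $\tilde P$ by $\hat P_v$ changes bounded expectations by $O(\sqrt{k_v})$. Multilinearity therefore gives
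$$m^t_v(i+1)=\Phi(m^t(i))_v+O(\sqrt{k_v}). \tag{7}$$

For the covariance, put $i_0=\min(t,s,i,i')$ and $d=i+i'-2i_0$. Under $\hat P_v$,
$$U_v^t(i)=(1-\nu_a)^{i-i_0}X_{i_0,v}+\sum_{j=1}^{i-i_0}w_a(j)\,p_a\big(U^t_{v_1}(i-j),\dots,U^t_{v_K}(i-j)\big)+\text{remainder}.$$
The remainder has mean zero given the inputs and the noise of $v$ before time $i_0$. It vanishes for at least one of the two forecasts. In the cross terms of the covariance we may replace $X_{i_0,v}$ by its mean given the inputs. This yields
$$\gamma_v(i,i')=(1-\nu_a)^d\,\widetilde{\operatorname{Var}}X_{i_0,v}+{\sum_{j,j'}}'w_a(j)w_a(j')\sum_{S\ne\emptyset}\partial_Sp_a\,\partial_Sp_a'\prod_{b\in S}\gamma_{v_b}(i-j,i'-j')+O(\sqrt{k_v}). \tag{8}$$
The two derivatives are taken at the input means in $m^t(i-j)$ and $m^s(i'-j')$. The primed sum runs over $1\le j\le i$ and $1\le j'\le i'$, omitting pairs with both $i-j<i_0$ and $i'-j'<i_0$.

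## V. RELAXATION OF FIRING PROBABILITIES

Linear stability is not enough to control Eq. (7). A perturbation of order one on a small set has nonlinear terms as large as its linear terms. The next lemma bounds those terms.

**Lemma 2.** *Fix $\lambda'<1$ and $Y_{\max}$. Suppose that*
$$0\le Y_v\le Y_{\max},\qquad Y_v\le\lambda'\sum_bY_{v_b}+g_v,\qquad g_v\ge0 .$$
*Let $Y_v^{(1)}\ge Y_v^{(2)}\ge\dots$ be the values at the inputs of $v$. For every $\varepsilon>0$, if $\langle Y\rangle$ is small enough, then*
$$\langle Y^{(1)}Y^{(2)}\rangle\le C\varepsilon\langle Y\rangle+C\langle g\rangle,$$
*with $C$ depending only on $K$, $\lambda'$ and $Y_{\max}$.*

*Proof.* Fix $\lceil1/\varepsilon\rceil$ disjoint intervals of the form $(\theta/K,\,K\theta/(1-\lambda'))$ with $0<\theta\le\varepsilon$. Choose one for which the neurons with $Y_v^{(1)}$ in that interval carry at most a fraction $\varepsilon$ of $\sum_vY_v^{(1)}$.

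For $s>\theta$ let $W_s=\{v:Y_v>s\}$, and let $d_v$ count the inputs of $v$ in $W_s$. The set $W_s\cup\{v:d_v\ge1\}$ has at most $(K+1)|W_s|$ elements and spans at least $\sum_vd_v$ links. If $\langle Y\rangle$ is small, (N2) applies to it and gives
$$\sum_v(d_v-1)_+\le\#\{v\in W_s:d_v=0\}+C\varepsilon|W_s| .$$
Integrate over $s>\theta$. With $R_v=\sum_{j\ge2}(Y_v^{(j)}-\theta)_+$ we find
$$\langle R\rangle\le\big\langle(Y-\max(Y^{(1)},\theta))_+\big\rangle+C\varepsilon\langle Y\rangle .$$

By hypothesis,
$$Y_v-Y_v^{(1)}\le\lambda'R_v+g_v+K\theta-(1-\lambda')Y_v^{(1)} .$$
Also $Y_v-\theta\le g_v$ when $Y_v^{(1)}\le\theta/K$. So the positive part above is at most $\lambda'R_v+g_v$ unless $Y_v^{(1)}$ lies in the chosen interval. There the excess is at most $K^2Y_v^{(1)}$. Hence $(1-\lambda')\langle R\rangle\le\langle g\rangle+C\varepsilon\langle Y\rangle$. Finally, $Y^{(1)}Y^{(2)}\le\theta Y^{(1)}+Y_{\max}R$. ∎

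**Lemma 3.** *There is $q>0$ with the following property. Let $m(t)\in[0,1]^{Kn}$ satisfy $m(t+1)=\Phi(m(t))+f(t)$ with $\|f(t)\|\le\chi$. Suppose that $\chi$, $|F-F_c|$ and $\|m^\perp(0)\|$ are at most $q$. As long as $|\bar m(t)-\rho^*|\le q$,*
$$\|m^\perp(t)\|\le C\big(z^t\|m^\perp(0)\|+\chi\big).$$

*Proof.* Let $\mathsf J=D\Phi(\rho^*)$ at $F=F_c$. It preserves vectors with zero group means. A block of $\mathsf J^t$ is a sum over sequences of groups $a_0,\dots,a_k$. Each term is a word of length $k$ in the permutations, multiplied by $\prod_jA_{a_ja_{j+1}}$ and by a probability. This is the probability that geometric waiting times with parameters $\nu_{a_0},\dots,\nu_{a_k}$ give exactly $k$ renewals by time $t$.

For $z$ close to 1, this probability is at most $z^t\lambda^{-(k+1)/4}$. By Eq. (2), the squares of the products of $A$ sum to at most $C\lambda^k$. So (N3) bounds the norm of $\mathsf J^t$ on zero-mean vectors by $Cz^t+o(1)$. Use this for one large $t$ and take powers. After increasing $z$, the norm is at most $Cz^t$ for all $t$.

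Put $\xi=m^\perp$ and expand $\Phi$ around $\bar m(t)$. The linear term has zero group means and differs from $\mathsf J\xi$ by at most $Cq\|\xi\|$. By multilinearity, the remainder satisfies $|\mathcal N_v|\le C\sum_{b\ne b'}|\xi_{v_b}\xi_{v_{b'}}|$. Thus
$$\big|\overline{\Phi(m)}-\varphi(\bar m)\big|\le C\|m^\perp\|^2, \tag{9}$$
$$\|\xi(t)\|\le Cz^t\|\xi(0)\|+C\sum_{s<t}z^{t-s}\big(q\|\xi(s)\|+\|\mathcal N(s)\|+\chi\big). \tag{10}$$

Let $e_v=D(m_v\|\bar m_a)$ be the relative entropy of two Bernoulli laws. It equals $\xi_v^2$ times a continuous positive function. The response $p_a$ is a mixture that contains a fair coin with weight $2\kappa$. Convexity and data processing give
$$D\big(\Phi(m)_v\,\|\,\varphi(\bar m)_a\big)\le(1-\nu_a)e_v+\nu_a\lambda\sum_be_{v_b}.$$
By Eq. (9), for any fixed $c>1$, the value $e_v(t+1)$ is at most $c$ times this bound plus $C_c(f_v^2+\chi^2+\|\xi\|^4)$.

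Take $c$ and $z$ close to 1. Then $Y_v=\sum_{s\le t}z^{t-s}e_v(s)$ satisfies the hypothesis of Lemma 2, with
$$\langle g\rangle\le C\Big(z^t\|\xi(0)\|^2+\chi^2+\sum_{s\le t}z^{t-s}\|\xi(s)\|^4\Big).$$
Since $\mathcal N_v(t)^2\le CY_v^{(1)}Y_v^{(2)}$, as long as $\|\xi\|$ stays small we have
$$\|\mathcal N(t)\|^2\le C\sum_{s\le t}z^{t-s}\big(\varepsilon+\|\xi(s)\|^2\big)\|\xi(s)\|^2+C\big(z^t\|\xi(0)\|^2+\chi^2\big).$$

Put $u(t)=z^{t/4}\|\xi(0)\|+\chi$, and suppose that $\|\xi(s)\|\le C_1u(s)$ for $s<t$. Equation (10) gives
$$\|\xi(t)\|\le C\big[1+C_1(q+\sqrt\varepsilon+C_1q)\big]u(t).$$
Choose $C_1=2C$, then $\varepsilon$ small, and then $q$ small. This closes the induction. ∎

## VI. CORRELATIONS AND FLUCTUATIONS

We first use Eq. (8) to bound correlations in time. We decrease $q$ if necessary.

**Lemma 4.** *Let $|F-F_c|\le q$ and $\langle k\rangle\le2h$. Suppose that the means of both forecasts satisfy $|\bar m-\rho^*|\le q$ and $\|m^\perp\|^2\le\sqrt h$ from time $t_0$ up to times $i$ and $i'$, respectively. Then*
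$$\langle|\gamma_v(i,i')|\rangle\le C\big(z^d+z^{\min(i,i')-t_0}+\sqrt h\big). \tag{11}$$

*Proof.* Consider a term of Eq. (8) whose two times are at least $t_0$. For all but a fraction $C\sqrt h$ of the neurons, the input means are within $2q$ of $\rho^*$. For these neurons, keep one factor of each product and bound the others by $\sigma_b^2+Cq$. By Eq. (2), the sum over $S$ is at most
$$\sigma_a^2\sum_b\lambda_{ab}\,|\gamma_{v_b}|/\sigma_b^2$$
in absolute value, where $\lambda_{ab}\ge0$ and $\sum_b\lambda_{ab}\le\lambda+Cq<1$.

Average over group $a$, using that $v\mapsto v_b$ is a bijection. In one step of the recursion, both $d$ and $\min(i,i')$ decrease by at most $j+j'$. Choose $z\ge\max_a(1-\nu_a)$ such that
$$(\lambda+Cq)\Big(\sum_jw_a(j)z^{-j}\Big)^2<1\quad\text{for all }a.$$
Induction on $i+i'$ now bounds the group averages of $|\gamma_v|/\sigma_a^2$ by the right side of Eq. (11). Terms with a time below $t_0$ are bounded by 1, which its second summand covers. ∎

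**Lemma 5.** *Consider Eq. (8) on the infinite input tree, with $F=F_c$, all means equal to $\rho^*$, times in $\mathbb Z$, and no error term. It has exactly one solution with $|\gamma_v|\le\sigma_a^2$. This solution depends on $v$ only through its group and lies in $[0,Cz^d]$. For $i,i'\le\min(t,s)$ it equals $\gamma_a(i-i')$, the unique solution of Eq. (3).*

*Proof.* In terms of $c=\gamma_v/\sigma_a^2$ the equation reads $c=\mathcal T(c)$. The map $\mathcal T$ has nonnegative coefficients, and the nonconstant ones sum to at most $\lambda$. The supremum of the negative part of $c$ is thus at most $\lambda$ times itself, so $c\ge0$.

Iterating from 0 and from 1 gives the smallest and largest solutions, $c_-$ and $c_+$. Both equal 1 when $d=0$. For $d\ge1$ we have $\mathcal T(1)\le1-\kappa'$, with $\kappa'=(1-\lambda)\min_a\nu_a$. Let $\theta\in[0,1]$ be minimal with $c_+\le c_-+\theta(1-c_-)$. The map $\mathcal T$ is convex along nonnegative directions, so
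$$c_+\le(1-\theta)c_-+\theta\,\mathcal T(1)\le c_-+\theta(1-\kappa')(1-c_-).$$
Hence $\theta=0$. The decay follows as in Lemma 4, by induction along the iterates from 0. For $i,i'\le\min(t,s)$ the system is closed and reduces to Eq. (3), and the same argument applies. ∎

We can now define
$$\mathcal S=\{x:\|\Phi^{L_0}(x)-\rho^*\|\le q/2\}.$$
Here $L_0$ satisfies $C_0z^{L_0}\le q/2$, where $C_0^2=2C+2$ and $C,z$ are the constants of Eq. (11). Lemma 4, with $t=s=t_0=0$ and the initial states included in $\omega$, proves the last assertion of Theorem 1.

The error of the rate equations for a forecast $L$ steps ahead is
$$\mathcal R(x)=\overline{\Phi^{L+1}(x)}-\varphi\big(\overline{\Phi^L(x)}\big).$$

**Lemma 6.** *Given $\varepsilon>0$, take $L$ large and $j_1>L+L_0$. There are $r,h_0>0$ with the following property. Let $|F-F_c|\le r$, $h\le h_0$, $x\in\mathcal S$, and*
$$|\ln h|^{3/2}\le\ell_1\le h^{-1/4},\qquad \ell_1\le t_1<2\ell_1 .$$
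*Outside an event of probability $e^{-nh}$, the condition $\max_{t\le t_1}|\rho_t-\rho^*|\le r$ implies*
$$\|\Phi^j(X_t)-\rho^*\|\le C_0z^j\qquad(j\le j_1,\ \ell_1\le t\le t_1), \tag{12}$$
$$\sum_{t=\ell_1}^{t_1}|\mathcal R(X_t)|^2\le\varepsilon^2h. \tag{13}$$

*Proof.* Suppose that the event on which this implication fails has larger probability, and apply Lemma 1 to it. Under $\tilde P$ the left sides of Eqs. (12) and (13) concentrate. It suffices to show that their typical values satisfy strict inequalities.

By Eq. (7), $\|\tilde{\mathbb E}X_{L_0}-\rho^*\|\le q$. Lemma 3 then gives
$$\|m^t(i)^\perp\|\le C\sqrt h$$
for $\ell_1/2\le i\le t$. Since $\Phi$ is Lipschitz, the mean stays within $C_{j_1}(r+\sqrt h)$ of $\rho^*$ for $j_1$ further steps, so this bound continues to hold there. Lemma 4 now gives
$$\tilde{\mathbb E}\|\Phi^j(X_t)-\rho^*\|^2\le Cz^{2j}+C_{j_1}(r^2+\sqrt h).$$
This settles Eq. (12) for small $r$ and $h$.

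For Eq. (13), fix a group $a$ and a unit vector $(\theta_t)$. Put
$$\psi_v=\sum_t\theta_t\big[p_a(U^t(t+L))-p_a(m^t(t+L))\big],$$
where $p_a$ is evaluated on the inputs of $v$. By Eq. (9), the typical value of $\sum_t\theta_t\mathcal R_a(X_t)$ is
$$\frac{\nu_a}n\sum_{v\in a}\tilde{\mathbb E}\psi_v+O(h\sqrt{\ell_1}).$$

Under $\hat P_v$ the variable $\psi_v$ has mean zero, and $|\psi_v|\le\sqrt{\ell_1}$. Expand its variance over subsets $S$, as in Eq. (8), and use Lemma 4 with $d=2L+|t-s|$. The average variance is at most $C(z^{2L}+\ell_1\sqrt h)$. For $|u|\sqrt{\ell_1}\le1$, the entropy inequality gives
$$u\,\tilde{\mathbb E}\psi_v\le k_v+u^2\operatorname{Var}_{\hat P_v}\psi_v .$$
Take $u=\pm z^{-L}\sqrt h$. The typical value is then at most $Cz^L\sqrt h+C_L\ell_1h$ in modulus. This is below $\varepsilon\sqrt h/(2K)$ if $L$ is large and $h$ is small. ∎

It remains to find the strength of the noise. Let $\mathbb E_t$ be conditional expectation given the process up to time $t$, and put $\Delta_t=\mathbb E_{t+1}-\mathbb E_t$. With $\hat X=X-\rho^*$ and the parameters at $F_c$, define
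$$\eta_v(s)=\hat X_{s+1,v}-(1-\nu_a)\hat X_{s,v}-\nu_a\sum_bA_{ab}\hat X_{s,v_b}.$$
Let $V(X_t)$ be $n$ times the conditional covariance matrix of $(\Delta_t\bar\eta(t+j))_{0\le j\le L}$. For a sequence $\theta$ of vectors in $\mathbb R^K$, put $\theta_{[t]}=(\theta_t,\dots,\theta_{t+L})$.

**Lemma 7.** *For each $L$ there is a matrix $V^*$ such that, for finitely supported $\theta$,*
$$\Big|\sum_t\theta_{[t]}\cdot V^*\theta_{[t]}-\theta\cdot\Gamma\theta\Big|\le CLz^L|\theta|^2. \tag{14}$$
*For each $\varepsilon>0$ there are $j_0$ and $\chi>0$ as follows. If $t\ge j_0$ is fixed, $|F-F_c|\le\chi$, and $\|\Phi^i(x)-\rho^*\|\le\chi$ for $t-j_0\le i\le t+L+1$, then $\mathbb E_xV(X_t)$ is within $\varepsilon$ of $V^*$ for large $n$.*

*Proof.* By (N1) we may work on trees, where $\mathbb E_tX_i=U^t(i)$ and $k_v=0$. The matrix $\mathbb E_xV(X_t)$ consists of sums of terms $n^{-1}\mathbb E_x[\Delta_t\eta_v(s)\,\Delta_t\eta_w(s')]$. Only pairs at distance at most $2L+2$ contribute.

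The linear part of $p_a$ has been subtracted in $\eta_v$. Its conditional mean given the noise in any one input branch is therefore $O(\chi)$, on average over $v$. The same holds for $\mathbb E_t\eta_v$ and $\Delta_t\eta_v$, because conditional expectations on sets of independent variables commute.

If $v\ne w$, one of them, say $v$, lies outside the input tree of the other. That tree meets at most one input branch of $v$. So all terms with $v\ne w$ together contribute at most $C_L\chi$.

For $v=w$, the same orthogonality gives, up to $O(\chi)$ on average,
$$\operatorname{Cov}\big(\mathbb E_t\eta_v(s),\mathbb E_t\eta_v(s')\big)=\nabla_s\nabla_{s'}\gamma_v(s,s')-\nu_a^2\sum_bA_{ab}^2\gamma_{v_b}(s,s').$$
Here $\nabla_sg=g(s+1)-(1-\nu_a)g(s)$, and both forecasts are made at time $t$.

Let $\chi\to0$ and $j_0\to\infty$. Around a typical $v$, every limit point of the covariances solves the equation of Lemma 5. So the last expression converges to a limit $\Gamma_a^{(t)}(s,s')$. Define $V^*$ to be diagonal in the group index, with entries $\Gamma_a^{(t+1)}(s,s')-\Gamma_a^{(t)}(s,s')$. These depend only on $s-t$ and $s'-t$.

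For $s\le s'\le s+L$, the sum over $t$ telescopes to
$$\Gamma_a^{(s+1)}(s,s')-\Gamma_a^{(s'-L)}(s,s').$$
The first term is $\Gamma_a(s'-s)$, since $\eta_v(s)$ is known at time $s+1$. The second is $O(z^L)$ by Lemma 5. Since $|\Gamma_a(t)|\le Cz^{|t|}$, Eq. (14) follows. ∎

This argument also shows that $\Gamma_a$ is the limiting covariance of $\eta_v$ on a tree started independently at $\rho^*$. Given the inputs, $\eta_v(s)$ is a constant plus a martingale difference whose variance is bounded below. Hence $\Gamma^{-1}$ is uniformly bounded.

*Proof of Theorem 1.* We use a martingale approximation in the manner of Gordin [19]. Choose $L$ large, then $j_1$ large, and then $r$ and $H_0$ small. Finite nets and union bounds cost factors independent of $n$.

Divide time into blocks of length $\ell_1=\ell/2$. Apply Lemma 6 to each block after the first, starting one block earlier. With $h=5H$, it gives Eq. (12) on $\mathcal G$ at all times $t\ge\ell_1$, outside an event of probability $e^{-4nH}$. In particular $X_t\in\mathcal S$ at these times, which proves (a).

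Suppose next that $\sum_{\ell_1\le t<\ell+T}|\mathcal R(X_t)|^2>12\varepsilon^2H$. Then the even blocks or the odd blocks carry more than half of this sum. For those blocks we can choose multiples $h_i\le5H$ of $H^{M+2}$, with $\sum_ih_i\ge4H$, such that Eq. (13) fails at level $h_i$ whenever $h_i>0$. These events concern disjoint time intervals. By Lemma 6 and the Markov property, they occur together, from starting states in $\mathcal S$, with probability at most $e^{-4nH}$.

Put
$$W_s=\bar\eta(s)-\mathbb E_{s-L}\bar\eta(s),\qquad d_s=\rho_s-\mathbb E_{s-L}\rho_s .$$
Taylor expansion of $\varphi$ gives, on $\mathcal G$,
$$\zeta_s=W_s+\mathcal R(X_{s-L})+O\big((r+|d_s|)|d_s|\big)+o(1).$$
The bounded differences inequality, applied at each step, gives $\mathbb Ee^{n\theta\cdot d}\le e^{C_Ln|\theta|^2}$. Hence $|d|^2\le C_LH$ except with probability $e^{-4nH}$. Altogether,
$$P_x\big(\mathcal G,\ |\zeta-W|>5\varepsilon\sqrt H\big)\le e^{-3nH}. \tag{15}$$

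By Eq. (12) and Lemma 7, $\mathbb E_{t-j}V(X_t)$ is within $\varepsilon/(2L)$ of $V^*$ for a suitable fixed $j<j_1-L$. The matrix $V$ is an average of local functions, so it concentrates around this conditional mean at an exponential rate independent of $H$. Thus, on $\mathcal G$ and outside probability $e^{-3nH}$, all $V(X_t)$ with $\ell-L\le t<\ell+T$ are within $\varepsilon/L$ of $V^*$.

Now write
$$\theta\cdot W=\sum_t\Delta_t\sum_{j=0}^L\theta_{t+j}\cdot\bar\eta(t+j).$$
From the first time that $V$ is not within $\varepsilon/L$ of $V^*$, replace the increments by independent Gaussian vectors of covariance $V^*/n$. Call the result $W'$.

Each unreplaced increment, multiplied by $n$, is a sum of $Kn$ bounded variables with a dependency graph of bounded degree. Its $k$th cumulant is at most $n\,k!\,(C_L|\theta_{[t]}|)^k$ [20]. Successive conditioning and Eq. (14) give, for $|\theta|\le C\sqrt H$,
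$$\Big|\frac1n\ln\mathbb E\,e^{n\theta\cdot W'}-\frac12\theta\cdot\Gamma\theta\Big|\le C\varepsilon H. \tag{16}$$

Chernoff's bound over a net of $\theta$ gives
$$P\big(I(W')\ge(1-C\varepsilon)H\big)\le e^{-(1-C'\varepsilon)nH}.$$
With Eq. (15), this proves (b).

For (c), tilt the law by $e^{n\theta\cdot W'}$ with $\theta=\Gamma^{-1}u$. Apply Eq. (16) at $\theta+\sqrt{\varepsilon H}\,e$, for $e$ in a net of unit vectors. It shows that $|W'-u|\le C\sqrt{\varepsilon H}$ with tilted probability tending to 1. Undoing the tilt, this event has probability at least $\exp[-nI(u)-C\sqrt\varepsilon\,nH]$. Equation (15) completes the proof, after renaming $\varepsilon$. ∎

## VII. LIFETIME AT THE HYBRID TRANSITION

*Proof of Theorem 2.* Put
$$y_t=\mathbf l\cdot(\rho_t-\rho^*)/\delta,\qquad b(y)=\beta y^2-\alpha,\qquad y_0=\sqrt{\alpha/\beta},\qquad \mathcal U(y)=-\frac2\Sigma\int_{-y_0}^yb .$$
Then $\mathcal U(y_0)=E$. Choose $y_1<-y_0$ with $\mathcal U(y_1)=E+4$, and $y_2\in(-y_0,y_0)$ with $\mathcal U(y_2)=E-\varepsilon$. We use windows of $S/\delta$ steps, with $S$ large and independent of $\delta$.

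Suppose that every window has action $O(\delta^3)$. While $y_t$ is bounded, the stable directions of Eq. (1) give
$$\rho_t=\rho^*+\delta y_t\mathbf r+O(\delta^{3/2}),\qquad y_{t+1}-y_t=\delta\,b(y_t)+\mathbf l\cdot\zeta_t/\delta+O(\delta^{3/2}). \tag{17}$$
In the time $s=\delta t$, these paths are precompact as $\delta\to0$.

Use the inequality $I(\zeta)\ge\theta\cdot\zeta-\frac12\theta\cdot\Gamma\theta$ with $\theta_t=\delta^2\vartheta(\delta t)\mathbf l$ and smooth $\vartheta$. By Eqs. (4) and (5), $\sum_{a,t}\mathbf l_a^2\Gamma_a(t)=\Sigma$. So every limit path satisfies
$$\mathcal A(y)=\frac1{2\Sigma}\int_0^S(\dot y-b(y))^2\,ds\le\liminf\delta^{-3}I(\zeta).$$

Since $(\dot y-b)^2\ge-4b\dot y$, the action $\mathcal A$ is at least any increase of $\mathcal U$ along the path. A bounded path that avoids neighbourhoods of $\pm y_0$ has action tending to infinity with $S$. For large $S$ we therefore have two facts:

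* A path in $[y_1,y_2]$ that ends at $y_2$ has $\mathcal A>E-2\varepsilon$.
* A path in $[y_1,2y_0]$ that ends at $y_1$ has $\mathcal A>E+3$.

*Lower bound.* On any fixed initial interval, $\rho_t\to\rho^-$ in probability, by (N1). After that we use Theorem 1(a) and (b), the Markov property, and a union bound over windows. With high probability, the following hold until the activity leaves the ball of radius $r$:

* Up to time $T_*=e^{n\delta^3(E+1)}$, all states after the initial transient lie in $\mathcal S$, and all windows have action at most $(E+3)\delta^3$.
* Up to time $e^{n\delta^3(E-4\varepsilon)}$, all windows have action at most $(E-3\varepsilon)\delta^3$.

By the two facts and Eq. (17), $\tau\ge e^{n\delta^3(E-4\varepsilon)}$. Moreover, up to time $T_*$, the path cannot reach $y_1$ before the first time $\tau_1$ at which $y_t\ge2y_0$.

*Upper bound.* Let $\hat y$ solve $d\hat y/ds=|b(\hat y)|+\varepsilon'$, going from $y_1-1$ to $2y_0+1$. Its action tends to $E$ as $\varepsilon'\to0$. Fix $\varepsilon'$ so that the action is below $E+\varepsilon$, and take $S$ larger than the duration of $\hat y$. Put $u=\Gamma\theta$, with $\theta$ as above and $\vartheta=(d\hat y/ds-b(\hat y))/\Sigma$ during the motion and zero afterwards. Then $I(u)\le(E+\varepsilon)\delta^3$ for small $\delta$.

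Suppose that $|\zeta-u|$ is a sufficiently small multiple of $\delta^{3/2}$. By Eq. (17) and the comparison principle, $y_t$ cannot stay in $[y_1,2y_0]$ throughout the window. By Theorem 1(c), each successive attempt from $\mathcal S$ forces an exit with conditional probability at least $e^{-n\delta^3(E+2\varepsilon)}$. Hence $\tau_1\le e^{n\delta^3(E+3\varepsilon)}$ with high probability.

It remains to go from $\tau_1$ to a macroscopic distance. Put $x=X_{\tau_1}\in\mathcal S$. For any number of steps independent of $n$, the subsequent activity is $\overline{\Phi^t(x)}+o(1)$ with high probability. By Eq. (17), it equals $\rho^*+2y_0\delta\,\mathbf r+o(\delta)$ during the first $\ln^2\delta$ steps.

After those steps, Lemma 3 with $\chi=0$ and Eq. (9) show that $\overline{\Phi^t(x)}$ obeys the rate equations up to errors $O(\delta^4)$. Inside a sufficiently small fixed ball, such an orbit stays in a narrow cone around $\mathbf r$. There $y$ increases by at least $\beta\delta y^2/2$ per step. The orbit therefore leaves the ball in $O(1/\delta)$ steps, so $\tau\le\tau_1+O(1/\delta)$. ∎

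## VIII. DISCUSSION

If inputs were redrawn independently at every update, the noise would be white, with variance $\nu_a(2-\nu_a)\sigma_a^2/n$. The rate equations would be unchanged, but the lifetime exponent is in general different. For $\nu_a<1$ the noise in Eq. (4) carries the memory of the frozen inputs.

The difference is explicit when all groups have the same response and $\nu_a=1$. Then $\gamma_a(t)=0$ for $t\ne0$. With $\Lambda=\sum_bA_{ab}^2$,
$$\Sigma=\Lambda(1-\Lambda)\sigma^2 .$$
The activation energy exceeds its white-noise value by the factor $1/(1-\Lambda)$.

For example, take four excitatory inputs, one inhibitory input, $\Omega=2$ and $Q=14/225$. There is a nondegenerate hybrid transition at $F_c=251/3376$ and $\rho^*=1/5$. The excitatory and inhibitory entries of $A$ are $17/60$ and $-2/15$, so $\Lambda=61/180$. Equation (5) gives $E\approx67$, while white noise gives about $44$. Here $\sum_b|A_{ab}|>1$, so the usual disagreement coupling of two copies of the network does not contract.

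Theorem 1 applies at any steady state. This includes the onset of oscillations and the end point of the line of hybrid transitions found in Ref. [1].

Our results have the following limits. They concern regular networks and discrete time steps. The classical random graphs of Ref. [1] have unbounded degrees, and we have not proved Lemmas 2 and 3 for them. We obtain exponential rates, but neither prefactors nor a stationary central limit theorem. At a fixed distance from the transition, the activation energy is determined only to leading order in $F_c-F$.

## IX. CONCLUSION

On a frozen random regular network of any fixed degree, small macroscopic fluctuations of a noisy neural automaton near a steady state follow a Langevin equation at the level of exponential rates. Its noise is determined by the autocovariance of a single neuron. At a nondegenerate hybrid transition this gives the lifetime $\exp[(E+o(1))\,n(F_c-F)^{3/2}]$, with $n\to\infty$ first and $E$ given by Eq. (5). Extending the result to heterogeneous degrees and to limit cycles remains open.
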